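# Off-Policy Evaluation without Transitions: The Reach of a Primal-Dual Spectral Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** SpectralDICE (Hu et al., 2024) learns a rank-$d$ representation of the dynamics relative to an unknown base measure, and then returns to the logged transitions to evaluate a policy. We show that this second use of transitions can be removed, and we determine the price. If the initial distribution covers the target policy, then it and the exact features determine the policy value.

With $n$ unlabeled states, representation error $\xi$, coverage coefficient $C$ and effective horizon $H$, the minimax error is $\min\{1,\sqrt{HC(\xi+d/n)}\}$ up to logarithmic factors. Unlabeled states can also replace a simulator. With random exponential weights, our estimated kernel has bias $e^{-\Omega(n/\ell)}$ after a polynomial burn-in, where $\ell$ is the largest leverage score of the dual feature. No method achieves a better order in this exponent.

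## 1 Introduction

Off-policy evaluation (OPE) asks for the value of a policy that cannot be run. Its usual input is a log of transitions $(s,a,s')$, which shows how actions move the system. A list of states with no actions or successors is cheaper to collect, but seems to say nothing about the dynamics.

Hu et al. (2024) approach OPE in two stages. They first learn features such that the transition kernel is $\phi(x)^\top\mu(y)\,q(dy)$, where $q$ is the unknown occupancy measure of the behavior policy. They then solve a convex-concave problem built from $N$ logged transitions. Their error bound has order $HN^{-1/2}+H^2\xi$, where $H=1/(1-\gamma)$ and $\xi$ is the representation error.

The second stage appears to need data, since the features give only a density ratio and $q$ is an infinite-dimensional unknown. This leads to our question:

> *Once the representation is known, what are the transitions still needed for?*

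Our starting point is an auxiliary assumption of Hu et al.: the initial distribution equals $q$ times an unknown linear function of $\mu$. That function can be found by maximum likelihood without knowing $q$, and dividing by it reveals $q$.

**Contributions.**

- **No transitions are needed.** With exact features and a known initial distribution that covers the target, the value can be computed exactly at $N=0$ (Corollary 2).
- **The minimax price.** From $n$ unlabeled states, one concave program attains error $\tilde O(\sqrt{HC(\xi+d/n)})$, with no bounds on feature norms or condition numbers (Theorem 3). This is optimal in every parameter up to logarithms (Theorem 4). In particular, neither the factor $d$ nor the square root on $\xi$ can be removed.
- **An almost perfect simulator.** The same program with exponential weights turns unlabeled states into transitions whose law is exponentially close to the truth (Theorem 5). The exponent has the optimal order (Theorem 6).

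Transitions are still needed to learn the representation. We also require the sampled states to cover the target policy, which for initial states is an additional assumption. Appendix B shows that it cannot be dropped.

### 1.1 Related Work

**Off-Policy Evaluation.** Sharp guarantees are known for linear OPE (Duan and Wang, 2020) and for minimax estimators (Uehara et al., 2021). These methods fit Bellman equations on observed transitions, as do the recent estimators of Li and Jiang (2026) and van der Laan and Kallus (2026). Random-grid methods (Rust, 1997; Broadie and Glasserman, 2004) build a chain on sampled states, as we do, but they need the transition density relative to the sampling law.

**Spectral Representation in MDPs.** Low-rank representations are studied by Agarwal et al. (2020) and Ren et al. (2023). Huang et al. (2023) use dual features to estimate occupancies from transitions. Zero-shot methods (Touati and Ollivier, 2021; Zheng et al., 2026) factor the successor measure, which already contains the long-run behavior of a policy. We are given only a one-step ratio.

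**Likelihood Weighting and Simulation.** Our concave program is classical. It appears in log-optimal investment (Cover, 1991), empirical likelihood (Owen, 2001), label shift (Saerens et al., 2002) and, closest to our use, Monte Carlo integration (Tan, 2004). The exponential weights are those of the Bayesian bootstrap (Rubin, 1981; Newton and Raftery, 1994; Chamberlain and Imbens, 2003).

Empirical likelihood is known to cancel some low-order bias terms (Newey and Smith, 2004). Bernoulli factories simulate analytic functions of an unknown coin with exponential tails (Nacu and Peres, 2005). To our knowledge, it is new that exponential weights cancel the bias to every order, at a rate that does not depend on the state space.

## 2 Preliminaries

**Notation.** We write $m(f)=\int f\,dm$, and $\|m\|_1$ for the total mass of $|m|$. The Euclidean norm is $|\cdot|$. The symbols $\lesssim$, $c$, $c_1$, $c_2$ involve only absolute constants.

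**Markov Decision Processes.** Fix a discount $\gamma\in(0,1)$, a known reward $r\in[0,1]$ and a target policy $\pi$. The letters $x,y$ denote state-action pairs. Let $P(dy|x)$ be the state-action kernel under $\pi$, and let $\nu_0$ be the law of the initial pair. The occupancy measure and the normalized value are given by
$$d^\pi=(1-\gamma)\nu_0+\gamma\, d^\pi P,\qquad \rho=d^\pi(r).\tag{1}$$

**Spectral Representation.** The learner knows features $\phi(x),\mu(y)\in\mathbb R^d$, but not the base measure $q$. Our $\mu$ is the dual feature $\mu^\pi$ of Hu et al. For $\omega\in\mathbb R^d$, put $p_\omega(dy)=\mu(y)^\top\omega\,q(dy)$.

**Assumption 1 (valid and minimal features).** We have $\phi(x)^\top\mu(y)\ge0$ for all $x,y$, and every $p_{\phi(x)}$ is a probability measure. The vectors $\phi(x)$ span $\mathbb R^d$, and the coordinates of $\mu$ are linearly independent in $L^1(q)$.

Hu et al. also assume validity. Minimality is added here, and it excludes redundant coordinates. The vector $v=q(\mu)$ is the unique solution of $\phi(x)^\top v\equiv1$, so the learner knows it. Hence the learner also knows the convex set
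$$\Omega=\{\omega:\ v^\top\omega=1,\ \ \mu(y)^\top\omega\ge0\text{ for all }y\}.$$
This set contains every $\phi(x)$. It is compact, because the norm $q(|\mu^\top\omega|)$ equals one on it.

**Evaluation from Unlabeled States.** The learner observes i.i.d. states and attaches to each an action drawn from $\pi$. This gives pairs $y_1,\dots,y_n$ with some law $\nu$. It also has $n$ draws from $\nu_0$. In the main case $\nu=\nu_0$, one sample serves both purposes.

**Assumption 2 (accuracy and coverage).** For some $\omega_0\in\Omega$, $\xi\ge0$ and $C\ge1$:

- (a) $\|\nu-p_{\omega_0}\|_1\le\xi$;
- (b) $\mathbb E_{x\sim d^\pi}\|P(\cdot|x)-p_{\phi(x)}\|_1\le C\xi$;
- (c) $\gamma\,\mu(y)^\top d^\pi(\phi)\le C\,\mu(y)^\top\omega_0$ for $(q+\nu)$-almost every $y$.

We call the representation *exact* if $\nu=p_{\omega_0}$ with $\omega_0\in\Omega$ and $P(\cdot|x)=p_{\phi(x)}$ for all $x$.

For $\xi=0$ and $\nu=\nu_0$, part (a) is the initial representation assumption of Hu et al., with the sign condition imposed at every point. By their Lemma 1, exact features then also satisfy (a) for states drawn from the occupancy of any unknown policy. Part (b) follows from their representation error bound when their concentrability coefficient is at most $C$. For exact features, (c) follows from (1) and $d^\pi\le C\nu$. When $\nu=\nu_0$, this is the distribution mismatch condition of Kakade and Langford (2002).

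## 3 OPE from Unlabeled States

We first show that the base measure is identified, and then turn the argument into an algorithm.

### 3.1 Recovering the Base Measure

**Lemma 1.** Under Assumption 1, for an exact representation, $\omega_0$ is the unique maximizer over $\Omega$ of $\nu\big(\log(\mu^\top\omega/|\mu|)\big)$.

*Proof.* Let $w=\mu^\top\omega_0$. The objective is bounded above. It is finite at $\omega_0$, since $w\log(|\mu|/w)\le|\mu|\in L^1(q)$. Its value at $\omega_0$ exceeds its value at $\omega$ by $\mathrm{KL}(p_{\omega_0}\|p_\omega)$. This is positive unless $p_\omega=p_{\omega_0}$, which by minimality means $\omega=\omega_0$. ∎

**Corollary 2.** If moreover $d^\pi\ll\nu$, then
$$\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\,\nu_0(P_\circ^tr),\qquad P_\circ(dy|x)=\frac{\phi(x)^\top\mu(y)}{\omega_0^\top\mu(y)}\,\nu(dy).$$
Thus, for $\nu=\nu_0$, the value is a function of $(\phi,\mu,\nu_0,r,\gamma)$ alone.

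*Proof.* The kernel $P_\circ$ is $P$ restricted to $\{w>0\}$. The chain almost surely stays in this set, because $d^\pi(w=0)=0$. ∎

### 3.2 The Algorithm

> **Algorithm 1.** *Input:* pairs $y_i$ and positive weights $\alpha_i$ that sum to one. Pairs with $\mu(y_i)=0$ are omitted from all sums.
>
> 1. Compute $\hat\omega\in\arg\max_{\omega\in\Omega}\sum_i\alpha_i\log\mu(y_i)^\top\omega$.
> 2. Set $\hat q=\sum_i\alpha_i\,\delta_{y_i}/\mu(y_i)^\top\hat\omega$ and $\hat v=\hat q(\mu)$.
> 3. Set $\hat P(dy|x)=\phi(x)^\top\mu(y)\,\hat q(dy)+(1-\phi(x)^\top\hat v)\,\delta_x(dy)$.
> 4. Solve $\hat V=(1-\gamma)r+\gamma\hat P\hat V$. Return the average $\hat\rho$ of $\hat V$ over the draws from $\nu_0$.

The optimality condition in Step 1 gives
$$\hat v^\top\omega\le1\quad\text{for all }\omega\in\Omega,\tag{2}$$
so $\hat P$ is a Markov kernel. With $\theta=\hat q(\mu\hat V)$, Step 4 reads
$$\hat V=\frac{(1-\gamma)r+\gamma\,\phi^\top\theta}{1-\gamma+\gamma\,\phi^\top\hat v},\qquad 0\le\phi^\top\theta\le\phi^\top\hat v\le1.\tag{3}$$
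The algorithm therefore consists of one concave program and one linear system, both in $d$ variables.

**Remark (policy ratios).** Multiplying $\mu(y)$ by any positive function of $y$ leaves $\hat P$ unchanged. So it does not matter whether the policy ratio $\pi/\pi_{\mathrm b}$ is absorbed into the dual feature, and $q$ need not be the behavior occupancy.

## 4 Theoretical Guarantees

Complete proofs are in the appendices.

**Policy Evaluation Error.** For evaluation we use equal weights.

**Theorem 3 (upper bound).** Under Assumptions 1 and 2, Algorithm 1 with $\alpha_i=1/n$ satisfies, with probability at least $1-\delta$,
$$|\hat\rho-\rho|\lesssim\sqrt{HC\left(\xi+\frac{d\log(2Hn)+\log(1/\delta)}{n}\right)}.$$

*Proof sketch.* Inequality (2) and a bound on the likelihood ratio show that the fitted weights are close to the true importance weights on the sample. The error of $\hat P$ is then controlled by the one-step fluctuations of $\hat V$. The Bellman equation bounds these fluctuations. See Appendix A.

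**Theorem 4 (lower bound).** Let $d\ge c_1$, $\gamma\ge3/4$, $C\ge4$, $n\ge1$ and $\xi\ge0$. There are features of dimension at most $d$, a reward and a target policy with the following property. For each quantity below, every estimator that sees $n$ initial states errs by at least that much with probability at least $1/3$, on some MDP satisfying Assumptions 1 and 2 with $\nu=\nu_0$:
$$\text{(i)}\quad c\min\left\{\frac1{\log d},\sqrt{\frac{HCd}{n\log d}}\right\},\qquad\qquad\text{(ii)}\quad c\min\left\{1,\sqrt{HC\xi}\right\}.$$
In (i), the representation is exact, and $q$ is the occupancy of a behavior policy with concentrability at most $32$. Bound (ii) holds even if $\nu_0$ is known.

On the instances in (i), $O(\varepsilon^{-2})$ logged transitions and initial states give accuracy $\varepsilon$. So the dependence on $d$ there comes from the missing transitions. The instances in (ii) are inexact only in Assumption 2(a).

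**Simulation Error.** For an exact representation, let $\bar\mu=\mu/\mu^\top\omega_0$ and $\Sigma=\nu(\bar\mu\bar\mu^\top)$. Define the *leverage*
$$\ell=\sup_{y:\,\mu(y)\ne0}\bar\mu(y)^\top\Sigma^{-1}\bar\mu(y)\ \ge d,$$
with $\ell=\infty$ if $\bar\mu$ is undefined or unbounded on $\{\mu\neq0\}$. In a block MDP, $1/\ell$ is the smallest mass that $\nu$ gives to a block.

**Theorem 5 (almost perfect simulation).** Suppose Assumption 1 holds, the representation is exact, and $n\ge c_1\ell d\log(2\ell)$. Run Steps 1–3 on a Poisson$(n)$ number of draws from $\nu$, with $\alpha_i$ proportional to independent standard exponential variables. Then, as measures,
$$\mathbb E\,\hat P(\cdot|x)\ \ge\ \big(1-e^{-c_2n/\ell}\big)\,P(\cdot|x)\qquad\text{for every }x.$$
In particular, a draw from $\hat P(\cdot|x)$ is within total variation distance $e^{-c_2n/\ell}$ of a true transition.

*Proof sketch.* The expected weight of a sample point is bounded below by an average of a function $J$ whose Fourier transform can be computed exactly. Exponential weights make the exponent in this transform linear in $\omega$. Integration by parts in $\omega$ then shows that the average equals one up to exponentially small terms. See Appendix C.

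Using a fresh batch for each call, any algorithm that makes $T$ adaptive calls to a generative model can be emulated to total variation $\delta$. The expected cost is $O\big(T\ell(d\log(2\ell)+\log(T/\delta))\big)$ unlabeled states. This applies to policy optimization as well as evaluation.

**Theorem 6 (the exponent is optimal).** Let $\ell\ge6$. Consider any procedure that receives the features, a query $x$, and either $n$ or Poisson$(n)$ draws from $\nu$. For some exact instance with $d=2$ and leverage at most $\ell$, and some $x$, its output is at total variation distance at least $(10\ell\,e^{16n/\ell})^{-c_1}$ from $P(\cdot|x)$.

## 5 A Three-State Example

Both lower bounds rest on one example. Take states $+,-,*$ with dual features $(1,2)$, $(1,0)$, $(0,1)$. For $\theta\in[0,\frac12]$, give them base masses $\frac{1-\theta}2,\frac{1+\theta}2,\theta$. The two feature coordinates define the distributions
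$$A_\theta=\Big(\tfrac{1-\theta}2,\ \tfrac{1+\theta}2,\ 0\Big),\qquad B_\theta=(1-\theta,\ 0,\ \theta).$$
Suppose the observed states follow the mixture
$$(1-\theta)A_\theta+\theta B_\theta=\Big(\tfrac{1-\theta^2}2,\ \tfrac{1-\theta^2}2,\ \theta^2\Big).\tag{4}$$
This law identifies $\theta$, as Lemma 1 requires. However, it depends on $\theta$ only through $\theta^2$, while the transition law $A_\theta$ is linear in $\theta$. Evaluation without transitions therefore requires estimating the square root of a small probability.

## 6 Conclusion

A primal-dual spectral representation, together with one covering state distribution, determines the dynamics that the target policy sees. Transitions can then be dropped from the evaluation stage, at minimax error $\tilde\Theta(\sqrt{HC(\xi+d/n)})$. Under bounded leverage, they can be regenerated with exponentially small error. The logarithmic gap between Theorems 3 and 4 remains open, as does the smallest burn-in in Theorem 5.

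## References

- Agarwal, Kakade, Krishnamurthy, Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. arXiv:2006.10814.
- Azar, Munos, Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Mach. Learn.*
- Baraud, Birgé (2018). Rho-estimators revisited. *Ann. Statist.*
- Blum, Kalai (1999). Universal portfolios with and without transaction costs. *Mach. Learn.*
- Broadie, Glasserman (2004). A stochastic mesh method for pricing high-dimensional American options. *J. Comput. Finance.*
- Cai, Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Chamberlain, Imbens (2003). Nonparametric applications of Bayesian inference. *J. Bus. Econ. Statist.*
- Cover (1991). Universal portfolios. *Math. Finance.*
- Duan, Wang (2020). Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.
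- Hu, Chen, Li, Wang, Dai (2024). Primal-dual spectral representation for off-policy evaluation. arXiv:2410.17538.
- Huang, Chen, Jiang (2023). Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252.
- Jiao, Venkat, Han, Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory.*
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. *ICML.*
- Last, Penrose (2017). *Lectures on the Poisson Process.*
- Li, Jiang (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Nacu, Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*
- Newey, Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica.*
- Newton, Raftery (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *JRSS B.*
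- Owen (2001). *Empirical Likelihood.*
- Ransford (1995). *Potential Theory in the Complex Plane.*
- Ren et al. (2023). Spectral decomposition representation for reinforcement learning. *ICLR.*
- Rubin (1981). The Bayesian bootstrap. *Ann. Statist.*
- Rust (1997). Using randomization to break the curse of dimensionality. *Econometrica.*
- Saerens, Latinne, Decaestecker (2002). Adjusting the outputs of a classifier to new a priori probabilities. *Neural Comput.*
- Tan (2004). On a likelihood approach for Monte Carlo integration. *JASA.*
- Touati, Ollivier (2021). Learning one representation to optimize all rewards. *NeurIPS.*
- Uehara et al. (2021). Finite sample analysis of minimax offline reinforcement learning. arXiv:2102.02981.
- van der Laan, Kallus (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Zheng, Jayanth, Eysenbach (2026). Can we really learn one representation to optimize all rewards? arXiv:2602.11399.

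# Appendix

## A Proof of Theorem 3

Write $w=\mu^\top\omega_0$, $\hat w=\mu^\top\hat\omega$, $p=p_{\omega_0}$, and
$$\eta=\xi+\frac{d\log(2Hn)+\log(1/\delta)}n.$$
Couple the data with i.i.d. $y_i'\sim p$ so that $\Pr(y_i\ne y_i')\le\xi/2$. With probability at least $1-\delta/4$, there are $O(n\eta)$ mismatches. We use three more events below, each of probability at least $1-\delta/4$, and work on the intersection of all four.

**Weight Error.** Let $R_i=w(y_i)/\hat w(y_i)$, with $R_i=0$ if $\mu(y_i)=0$.

**Lemma 7.** $\displaystyle\frac1n\sum_i\frac{(R_i-1)^2}{R_i+1}\lesssim\eta$.

*Proof.* We use the volume argument of Cover (1991) and Blum and Kalai (1999). Let $L(\omega)=\prod_i\mu(y_i')^\top\omega/w(y_i')$, so that $\mathbb EL(\omega)\le1$. By Markov's inequality, the uniform average of $L$ over $\Omega$ is at most $4/\delta$ with probability at least $1-\delta/4$.

For any $\omega\in\Omega$, the set $\frac n{n+1}\omega+\frac1{n+1}\Omega$ has relative volume at least $(n+1)^{-d}$, and $L\ge L(\omega)/e$ on it. Hence $\sup_\Omega\log L\lesssim n\eta$.

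Now take $\bar w=(w+\hat w)/2$. Since $\frac{\hat w-w}{\hat w+w}=1-\frac w{\bar w}\le\log\frac{\bar w}w$, we get $\sum_i\frac{\hat w-w}{\hat w+w}(y_i')\lesssim n\eta$. These terms lie in $[-1,1]$, so each mismatch costs at most $2$. (This robustness of maximum likelihood on convex models is familiar from Baraud and Birgé, 2018.) Thus $\sum_i\frac{1-R_i}{1+R_i}\lesssim n\eta$.

By (2), $\sum_i(R_i-1)\le0$. The claim follows from the identity
$$\frac{(R-1)^2}{2(R+1)}=\frac{R-1}2+\frac{1-R}{1+R}.\qquad∎$$

**Kernel Error.** Let $\mathcal V$ be the class of all functions of the form (3), as $\theta$ and $\hat v$ vary subject to the inequalities there. Its members take values in $[0,1]$. Changing $\phi^\top\theta$ and $\phi^\top\hat v$ by $\varepsilon$ in supremum norm changes (3) by at most $2H\varepsilon$. So $\mathcal V$ has a $1/n$-net of log-size $O(d\log(2Hn))$.

For $V\in\mathcal V$, define
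$$h_0(x,y)=V(y)-V(x),\qquad h_1(x,y)=V(x)\,h_0(x,y).$$
Let $\Lambda$, $\tilde\Lambda$, $\hat\Lambda$ be the measures $\gamma\,d^\pi(dx)K(dy|x)$ for $K=P$, $p_{\phi(x)}$, $\hat P$, respectively.

**Lemma 8.** For all $V\in\mathcal V$ and $h\in\{h_0,h_1\}$,
$$|(\hat\Lambda-\Lambda)(h)|\lesssim\sqrt{C\eta\,\Lambda(h^2)}+C\eta.$$

*Proof.* Put
$$F(y)=\frac\gamma{w(y)}\int\phi(x)^\top\mu(y)\,h(x,y)\,d^\pi(dx),$$
with $F=0$ where $w=0$. Assumption 2(c) gives $|F|\le C$ and $\tilde\Lambda(h)=p(F)$. With Cauchy–Schwarz, it also gives $p(F^2)\le C\tilde\Lambda(h^2)$. The self-loops of $\hat P$ contribute nothing because $h(x,x)=0$, so $\hat\Lambda(h)=\frac1n\sum_iR_iF(y_i)$.

Apply Bernstein's inequality to the $y_i'$, with a union bound over the net. Passing from the net to $\mathcal V$ changes $F$ by at most $3C/n$, and there are $O(n\eta)$ mismatches. Therefore, uniformly in $V$,
$$\Big|\frac1n\sum_iF(y_i)-p(F)\Big|\lesssim\sqrt{\eta\,p(F^2)}+C\eta,\qquad\frac1n\sum_iF(y_i)^2\lesssim p(F^2)+C^2\eta.$$
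For $R\ge0$ we have $R+1\le4+4\frac{(R-1)^2}{R+1}$. Cauchy–Schwarz and Lemma 7 then give
$$\Big|\frac1n\sum_i(R_i-1)F(y_i)\Big|^2\lesssim\frac\eta n\sum_i(R_i+1)F(y_i)^2\lesssim\eta\big(p(F^2)+C^2\eta\big).$$
This proves the claim with $\tilde\Lambda$ in place of $\Lambda$. Finally, $\|\Lambda-\tilde\Lambda\|_1\le C\xi$ by Assumption 2(b). ∎

**Conclusion.** We finish with a total variance argument in the spirit of Azar et al. (2013). Take $V=\hat V$. By (1), for bounded $f$,
$$\Lambda\big(f(y)-f(x)\big)=(1-\gamma)\big(d^\pi(f)-\nu_0(f)\big).$$
Step 4 of the algorithm gives $\gamma(\hat PV-V)=(1-\gamma)(V-r)$. Together these yield
$$\nu_0(V)-\rho=H\,(\hat\Lambda-\Lambda)(h_0),\qquad|\hat\Lambda(h_1)|\le1/H.$$
Since $h_0^2=V(y)^2-V(x)^2-2h_1$ and $h_1^2\le h_0^2$, Lemma 8 gives
$$\Lambda(h_0^2)\le\frac3H+2|(\hat\Lambda-\Lambda)(h_1)|\lesssim\frac1H+\sqrt{C\eta\,\Lambda(h_0^2)}+C\eta.$$
Hence $\Lambda(h_0^2)\lesssim1/H+C\eta$. Applying Lemma 8 again, $|\nu_0(V)-\rho|\lesssim\sqrt{HC\eta}+HC\eta$.

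Hoeffding's inequality over the net gives $|\hat\rho-\nu_0(V)|\lesssim\sqrt\eta$. The error never exceeds one, so the term $HC\eta$ can be dropped. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 4

**Construction.** Let $k=\lfloor(d-3)/2\rfloor$ and $\kappa=1/(HC)\le1/16$. Take $k$ copies of the example in Section 5, with parameters $\theta_j\in[0,\frac12]$. Copy $j$ has its own two feature coordinates, called $\mathsf A_j$ and $\mathsf B_j$. Add states $\mathsf o,\mathsf g,\mathsf b$, each with base mass one and a unit feature in its own coordinate. Call the resulting state feature $m(s)$. A probability vector on the $2k+3$ coordinates specifies a mixture of the laws $\delta_{\mathsf o},\delta_{\mathsf g},\delta_{\mathsf b},A_{\theta_j},B_{\theta_j}$.

For each coordinate there is an action whose primal feature is that unit vector. The target policy always plays one further action $\star$. The feature $\phi(s,\star)$ is:

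- uniform on $\mathsf A_1,\dots,\mathsf A_k$ if $s=\mathsf o$;
- the unit vector of $\mathsf g$ if $s$ is $\mathsf g$ or a minus state;
- the unit vector of $\mathsf b$ otherwise.

The reward is the $\mathsf g$-coordinate of $\phi$. The initial distribution has coefficient vector $\omega_0$, which equals $\frac{1-\kappa}3$ on each of $\mathsf o,\mathsf g,\mathsf b$ and $\frac\kappa k(1-\theta_j,\theta_j)$ on $(\mathsf A_j,\mathsf B_j)$. By (4),
$$\rho=\frac{1-\kappa}3\Big(1+\frac\gamma k\sum_j\frac{1+\theta_j}2\Big)+\frac\kappa k\sum_j\frac{1-\theta_j^2}2.\tag{5}$$
The vector $d^\pi(\phi)$ is at most $1/(3Hk)$ on each $\mathsf A_j$, at most one on $\mathsf g$ and $\mathsf b$, and zero elsewhere. So $d^\pi(\phi)\le C\omega_0$ coordinatewise, which gives Assumption 2(c).

**The Behavior Policy.** Let $\omega_{\mathrm b}$ equal $\frac14$ on each of $\mathsf o,\mathsf g,\mathsf b$ and $\frac1{8k}$ elsewhere. Let $\bar\phi$ be the mean of $\phi(s,\star)$ under the mixture $\omega_{\mathrm b}$. Then $\omega_0\le2\omega_{\mathrm b}$ and $\bar\phi\le4\omega_{\mathrm b}$. Since $\gamma\ge\frac34$, the equation
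$$\omega_{\mathrm b}=(1-\gamma)\omega_0+\tfrac\gamma8\bar\phi+\tfrac{7\gamma}8\lambda$$
defines a probability vector $\lambda$.

Let $\pi_{\mathrm b}$ play $\star$ with probability $\frac18$, and otherwise a coordinate action drawn from $\lambda$. The displayed equation is its flow equation, so its state occupancy is the mixture $\omega_{\mathrm b}$. Relative to $q=d^{\pi_{\mathrm b}}$, the dual feature is
$$\mu(s,a)=8\cdot\mathbf 1\{a=\star\}\,\frac{m(s)}{m(s)^\top\omega_{\mathrm b}}.$$
It does not depend on $\theta$, and Assumption 1 holds. The coefficient vector of $d^\pi$ is at most $4\omega_{\mathrm b}$, so $d^\pi\le32\,d^{\pi_{\mathrm b}}$.

The pair $(\mathsf o,\star)$ has behavior mass $1/32$. So the first average in (5) is a frequency among logged transitions, and the last term is a frequency among initial states. This justifies the comment after Theorem 4.

**Part (i).** We use moment matching, as Jiao et al. (2015) do for power sums. Set
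$$M=\lceil\log_2(10k)\rceil,\qquad b=\min\Big\{\frac14,\frac{kM}{11n\kappa}\Big\}.$$
Draw the $\theta_j^2$ i.i.d. from one of the two laws in Lemma 11. By (5), the two prior means of $\rho$ differ by $\Delta\gtrsim\sqrt b/M$. The standard deviation of $\rho$ under either prior is $O(\sqrt{b/k})$. For $k$ above an absolute constant, $\rho$ is therefore within $\Delta/4$ of its prior mean with probability at least $0.95$.

Condition on which copy, or which of $\mathsf o,\mathsf g,\mathsf b$, each observation falls in. The law of this information does not depend on $\theta$. If copy $j$ receives $N_j$ observations, then by (4) its number of $*$ states is sufficient and has law $\mathrm{Bin}(N_j,\theta_j^2)$. We have
$$\Pr(\mathrm{Bin}(N,a)=i)=\sum_{l\ge i}(-1)^{l-i}\binom Nl\binom li a^l,\qquad\mathbb E\binom{N_j}l\le\frac{(n\kappa/k)^l}{l!}.$$
The terms with $l\le M$ have the same mean under both priors. The copies are conditionally independent, so the $L^1$ distance between the two data laws is at most
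$$k\sum_{l>M}\frac{(2n\kappa b/k)^l}{l!}\le k\sum_{l>M}2^{-l}\le\frac1{10}.$$
Threshold any estimator at the midpoint of the two prior means. The two error probabilities of this test sum to at least $0.95$. Hence, on some instance, the estimation error is at least $\Delta/4$ with probability at least $(0.95-0.1)/2>1/3$. Substituting $b$ and $\kappa$ gives (i).

**Part (ii).** Let $\theta^2=\min\{1/4,\xi/(2\kappa)\}$. The first instance has $\theta_j=\theta$ for all $j$. The second has the dynamics and base measure of $\theta_j\equiv0$, but the initial distribution of the first.

In the second instance, take the $\omega_0$ that belongs to $\theta_j\equiv0$. Then $\|\nu_0-p_{\omega_0}\|_1=2\kappa\theta^2\le\xi$, and parts (b) and (c) of Assumption 2 hold as before. The two instances have the same $\nu_0$, while their values differ by $(1-\kappa)\gamma\theta/6$. This gives (ii). ∎

Setting $\kappa=0$ in the construction gives exact instances with identical features and initial distribution but different values. So Corollary 2 fails without coverage.

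### B.2 Proof of Theorem 6

Use one copy of the example, whose formulas remain valid for $\theta<1$. Take two actions with transition laws $A_\theta$ and $B_\theta$, a target policy that always plays the first, and state distribution (4). Let $a=\theta^2\in[1/\ell,2/\ell]$. The leverage is at most the reciprocal of the smallest state probability, which is $1/a\le\ell$.

Query the first action, and suppose the total variation error is at most $\varepsilon\le1$ for all such $a$. Let $F(a)=2\Pr(\text{the output state is }-)-1$. Then $|F(a)-\sqrt a|\le2\varepsilon$ on this interval.

Given $N$ observations, $F$ is a combination of the terms $\binom Ni a^i(1-a)^{N-i}$ with coefficients in $[-1,1]$. It is therefore bounded by $(1+2|z|)^N$ at a complex argument $z$. For either choice of sample size, $F$ extends to an entire function with $|F(z)|\le e^{2n|z|}$.

The function $G(z)=\ell F(z/\ell)^2-z$ satisfies $|G|\le4\ell\varepsilon$ on $[1,2]$ and $|G|\le5\ell e^{16n/\ell}$ on $|z|\le4$. By Lemma 13,
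$$\max_{|z|\le1/2}|G(z)|\le5\ell\,e^{16n/\ell}\,\varepsilon^\beta.$$
If the right side were below $1/2$, Rouché's theorem would give $\ell F(z/\ell)^2$ exactly one zero in $|z|<1/2$, counted with multiplicity. This is impossible for a square. Hence $\varepsilon\ge(10\ell e^{16n/\ell})^{-1/\beta}$. ∎

## C Proof of Theorem 5

**Normalization.** Replace $(\phi,\mu,q)$ by $(\Sigma^{1/2}\phi,\Sigma^{-1/2}\bar\mu,\nu)$, and discard the points with $\mu=0$. This changes neither $P$ nor $\hat P$. Now
$$\nu(\mu\mu^\top)=I,\qquad|\mu|^2\le\ell,\qquad\omega_0=v,\qquad\mu^\top v\equiv1,\qquad|v|=1.$$
Let $E_i$ be the exponential weights, and write $\mu_i=\mu(y_i)$. The vector $W=(\sum_iE_i)\hat\omega$ maximizes
$$\Phi(\omega)=\sum_iE_i\log\mu_i^\top\omega-v^\top\omega$$
over the cone generated by $\Omega$. Moreover $\hat q=\frac1n\sum_it_i\delta_{y_i}$, where $t_i=nE_i/\mu_i^\top W$.

Let $t^y$ be the value of $t$ assigned to an additional point $y$ with an independent exponential weight $E_0$. By Mecke's formula (Lemma 12), $\mathbb E\hat q(dy)=\mathbb E[t^y]\,\nu(dy)$. It therefore suffices to prove
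$$\mathbb E[t^y]\ge1-e^{-c_2n/\ell}\quad\text{for every }y.\tag{6}$$
Fix $y$ and write $u=\mu(y)$.

**An Auxiliary Function.** Let $\mathcal B$ be the ball of radius $R=n/(2\sqrt\ell)$ about $nv$. On this ball, $n/2\le\mu^\top\omega\le3n/2$. Let $\chi$ be the radial cutoff that equals one within radius $R/2$, vanishes outside $\mathcal B$, and is linear in the radius in between. Define
$$Z(\omega)=\sum_i\frac{nE_i\mu_i}{\mu_i^\top\omega}.$$
If the $\mu_i$ span $\mathbb R^d$, then $Z$ is the gradient of a function with negative definite Hessian. So it is a diffeomorphism from $\mathcal B$ onto its image. Let $W_z=Z^{-1}(z)$, and put
$$J(z)=\mathbb E\Big[\chi(W_z)\exp\Big(\frac{(z-nv)^\top(W_z-nv)}n\Big)\Big].$$
The integrand is taken to be zero if the $\mu_i$ do not span or if $z\notin Z(\mathcal B)$. It is continuous in $z$, since $\chi$ vanishes on the boundary of $\mathcal B$. By dominated convergence, $J$ is continuous.

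**Lemma 9.** We have $\mathbb E[t^y]\ge\int_0^\infty e^{-\tau}J(nv-\tau u)\,d\tau$ and $J(nv)\ge1-4\cdot9^de^{-cn/\ell}$.

*Proof.* First, $t^y$ is nondecreasing in $E_0$. To see this, take two values of $E_0$ with maximizers $\omega_1,\omega_2$. Let $a_j=u^\top\omega_j$, and write the two values of $E_0$ as $s_ja_j$. The first-order conditions show that $\omega_j$ also maximizes $\Phi(\omega)+s_ju^\top\omega$. Hence $(s_2-s_1)(a_2-a_1)\ge0$. So $s_2<s_1$ forces $s_2a_2<s_1a_1$, which proves monotonicity because $t^y=ns_j$.

Now let $z=nv-\tau u$, and suppose $W_z$ exists. At $E_0=\tau u^\top W_z/n$, the augmented objective has zero gradient at $W_z$, and $t^y=\tau$. By monotonicity,
$$\Pr(t^y\ge\tau)\ge\mathbb E\big[\chi(W_z)\,e^{-\tau u^\top W_z/n}\big]=e^{-\tau}J(nv-\tau u).$$
Integrating over $\tau$ gives the first claim.

For the second claim, Lemma 12 gives, whenever $|f|\le1/2$,
$$\log\mathbb E\exp\Big(\sum_iE_if(y_i)-n\nu(f)\Big)\le2n\,\nu(f^2).$$
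Apply Chernoff's bound with $f=\pm c(a^\top\mu)^2/\ell$ and $f=\pm c\,a^\top\mu/\sqrt\ell$, for $a$ in a $1/4$-net of the unit sphere. Outside an event of probability $4\cdot9^de^{-cn/\ell}$,
$$\frac1n\sum_iE_i\mu_i\mu_i^\top\succeq\frac I2,\qquad|\nabla\Phi(nv)|\le\frac1{18\sqrt\ell}.$$
In that case $\Phi$ is $\frac2{9n}$-strongly concave on $\mathcal B$. Its maximizer there lies within $R/2$ of $nv$, so it is a stationary point, and $\chi(W_{nv})=1$. ∎

**The Transform of $J$.** Let $g(\zeta)=\zeta/(1-\zeta)$. For complex $\lambda$ with $|\operatorname{Re}\lambda|<1/(2\sqrt\ell)$, define
$$\psi(\lambda)=\nu\big(\mu\,g(\lambda^\top\mu)\big),\qquad D(\lambda)=\frac1{d!}\,\mathbb E\,\frac{\det(m_1,\dots,m_d)^2}{\prod_j(1-\lambda^\top m_j)^2},$$
where $m_1,\dots,m_d$ are independent copies of $\mu$ under $\nu$.

**Lemma 10.** For $\lambda\in i\mathbb R^d$,
$$\int J(z)\,e^{\lambda^\top z}\,dz=D(\lambda)\int\chi(\omega)\,e^{\omega^\top\psi(\lambda)}\,d\omega.$$

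*Proof.* Substitute $z=Z(\omega)$, and now write $t_i=nE_i/\mu_i^\top\omega$. Then $Z=\sum_it_i\mu_i$, and the left side becomes
$$\int\chi(\omega)\,\mathbb E\Big[e^{(Z-nv)^\top(\omega-nv)/n}\,e^{\lambda^\top Z}\det\Big(\sum_i\frac{t_i\mu_i\mu_i^\top}{\mu_i^\top\omega}\Big)\Big]d\omega.$$
For fixed $\omega$, the points $(y_i,t_i)$ form a Poisson process with intensity $(\mu^\top\omega)e^{-t\mu^\top\omega/n}\,d\nu\,dt$ and total mass $n$. Since $\mu_i^\top v=1$,
$$\frac{(Z-nv)^\top(\omega-nv)}n=n-v^\top\omega+\sum_it_i\Big(\frac{\mu_i^\top\omega}n-1\Big).$$
By Lemma 12, the first exponential is exactly the likelihood ratio that changes the intensity to $(\mu^\top\omega)e^{-t}\,d\nu\,dt$.

Under this new intensity, expand the determinant by Cauchy–Binet and apply Mecke's formula to the $d$ selected points. At each selected point the factor $\mu^\top\omega$ cancels, which leaves
$$\int_0^\infty te^{-t+t\lambda^\top\mu}\,dt=(1-\lambda^\top\mu)^{-2}.$$
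Together the selected points contribute $D(\lambda)$, and the remaining points contribute $e^{\omega^\top\psi(\lambda)}$. The case $\lambda=0$ shows that all the integrals converge absolutely. ∎

**Estimates in the Tube.** Let $\sigma$ be real with $|\sigma|<1/(2\sqrt\ell)$. Change variables to $(\operatorname{Im}\lambda^\top m_j)_{j\le d}$, and use $\int_{\mathbb R}(a^2+s^2)^{-1}ds=\pi/a$ and $\mathbb E\det(m_1,\dots,m_d)^2=d!$. This gives
$$\frac1{(2\pi)^d}\int_{\sigma+i\mathbb R^d}|D|\le\frac{\mathbb E|\det(m_1,\dots,m_d)|}{d!}\le1.\tag{7}$$
Here and below, such integrals use Lebesgue measure on $\operatorname{Im}\lambda$. By (7), Fourier inversion holds pointwise for $J$. Therefore
$$\mathcal E:=\int_0^\infty e^{-\tau}J(nv-\tau u)\,d\tau-J(nv)=\frac1{(2\pi)^d}\int_{i\mathbb R^d}g(\lambda^\top u)\,D(\lambda)\int\chi(\omega)\,e^{\omega^\top\psi(\lambda)-n\lambda^\top v}\,d\omega.\tag{8}$$

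Let $A(\lambda)=\nu(\mu\mu^\top g(\lambda^\top\mu))$. We have $|g(\zeta)|\le1$ when $\operatorname{Re}\zeta\le1/2$, so $\|A\|\le1$ and $|\psi|\le1$ throughout the tube. Also $\psi=(I+A)\lambda$, because $g(\zeta)=\zeta(1+g(\zeta))$. With $B=\sum_{j=0}^{n-1}(-A)^j$, we get $\|B\|\le n$ and
$$g(\lambda^\top u)=\frac{u^\top B\psi}{1-\lambda^\top u}+\varrho(\lambda),\qquad\varrho(\lambda)=\frac{u^\top(-A)^n\lambda}{1-\lambda^\top u}.\tag{9}$$
We bound the contributions of these two terms to (8) separately, using $\operatorname{vol}(\mathcal B)\le n^d$.

**The Remainder Term.** For $\lambda\in i\mathbb R^d$ and $\omega\in\mathcal B$,
$$\operatorname{Re}\,\omega^\top\psi(\lambda)=-\nu\Big(\mu^\top\omega\,\frac{|\lambda^\top\mu|^2}{1+|\lambda^\top\mu|^2}\Big)\le-\frac n2\cdot\frac{|\lambda|^2}{1+\ell|\lambda|^2}.$$
If $|\lambda|\le1/(2\sqrt\ell)$, then $\|A\|\le1/2$ and $|\varrho|\le2^{-n}$. Otherwise the displayed exponent is at most $-n/(10\ell)$, and the first identity in (9) gives $|\varrho|\le1+n\sqrt\ell$. By (7), this term contributes at most $n^d(1+n\sqrt\ell)e^{-n/(10\ell)}$.

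**The Main Term.** Integration by parts gives
$$\int\chi\,\psi\,e^{\omega^\top\psi}\,d\omega=-\int\nabla\chi\;e^{\omega^\top\psi}\,d\omega.$$
The gradient $\nabla\chi$ has norm at most $2/R$, and is supported on $R/2\le|\omega-nv|\le R$.

Fix such an $\omega$, and move the $\lambda$-integral to $\sigma+i\mathbb R^d$ with $\sigma=-(\omega-nv)/(6n)$. The shift is allowed because the integrand is holomorphic in the tube and, by (7), has uniformly bounded $L^1$ norms on these planes.

For $a=\operatorname{Re}\zeta\le1/2$, we have $\operatorname{Re}g(\zeta)\le a+2a^2$. So on the new plane,
$$\operatorname{Re}\big(\omega^\top\psi-n\lambda^\top v\big)\le\sigma^\top(\omega-nv)+3n|\sigma|^2=-\frac{|\omega-nv|^2}{12n}\le-\frac n{192\ell}.$$
Also $|u^\top B\nabla\chi|/|1-\lambda^\top u|\le8\ell$. By (7), this term contributes at most $8\ell\,n^de^{-n/(192\ell)}$.

**Conclusion.** Since $\ell\le n$, we have $|\mathcal E|\le10\,n^{d+2}e^{-n/(192\ell)}$. Lemma 9 now gives
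$$\mathbb E[t^y]\ge1-4\cdot9^de^{-cn/\ell}-10\,n^{d+2}e^{-n/(192\ell)}.$$
As $d\le\ell$, this implies (6) when $n\ge c_1\ell d\log(2\ell)$ and $c_1$ is large enough. ∎

## D Technical Lemmas

The following results are classical.

**Lemma 11 (moment matching).** For every integer $M\ge1$ and every $b>0$, there are two probability laws on $[0,b]$ whose first $M$ moments agree and under which the means of $\sqrt a$ differ by at least $c\sqrt b/M$.

This follows from Lemma 1 of Cai and Low (2011) and Bernstein's bound on polynomial approximation of $|t|$, by substituting $a=bt^2$.

**Lemma 12 (Poisson processes; Last and Penrose, 2017).** Let $\Pi$ be a Poisson process with finite intensity $\iota$.

1. For integrable complex $f$, $\ \mathbb E\prod_{x\in\Pi}f(x)=e^{\iota(f-1)}$.
2. For integrable $f\ge0$, the Poisson process with intensity $f\iota$ has density $e^{\iota(1-f)}\prod_{x\in\Pi}f(x)$ relative to $\Pi$.
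3. (Mecke's formula.) For nonnegative or integrable $G$, summing over ordered tuples of distinct points of $\Pi$,
$$\mathbb E\sum G\big(x_1,\dots,x_k;\Pi\setminus\{x_1,\dots,x_k\}\big)=\int\mathbb E\,G(x_1,\dots,x_k;\Pi)\,d\iota^{\otimes k}.$$

**Lemma 13 (two-constants theorem; Ransford, 1995).** There is an absolute constant $\beta\in(0,1)$ with the following property. If $G$ is entire, $|G|\le M$ on $|z|\le4$, and $|G|\le\varepsilon M$ on $[1,2]$ for some $\varepsilon\le1$, then $|G|\le\varepsilon^\beta M$ on $|z|\le1/2$.
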